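# Robust Maximum-Entropy Exploration: The Ratio 1−γ Is Optimal for Stationary Policies Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well robustness and a convex objective can be combined in polynomial time when the objective is the entropy of the occupancy measure. The uncertainty set is $(s,a)$-rectangular and given by its vertices. Robust value iteration finds a stationary policy whose worst-case state-action entropy is at least $1-\gamma$ times the optimum, up to an additive $\varepsilon$. For every fixed rational $\gamma\in(0,1)$, any larger constant ratio is NP-hard for stationary policies, even on instances where a worst-case kernel is easy to find.

Under the randomized Exponential Time Hypothesis (rETH), the same threshold holds for efficiently executable history-dependent policies with two actions, and the optimal factor for evaluating a given stationary policy is $1/(1-\gamma)$. For state entropy, the algorithm loses a further $\gamma\log|\mathcal A|$. Under rETH, this coefficient is optimal too, and no constant ratio is possible without such a term.

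## 1 Introduction

Two extensions of the Markov Decision Process (MDP) are well understood in isolation. Robust MDPs with rectangular uncertainty are solved by dynamic programming (Iyengar, 2005; Nilim & El Ghaoui, 2005). Convex MDPs are solved by optimizing over occupancy measures $d^\pi_P$, and a standard example is pure exploration, which maximizes the entropy $H(d^\pi_P)$ (Hazan et al., 2019). Their composition is

$$\text{(Robust exploration)}\qquad \max_\pi\ \min_{P\in\mathcal P} H(d^\pi_P).\tag{1}$$

**Example 1 (Surveying under uncertain wind).** A drone is released at one of $m$ sites, chosen uniformly, and makes one move before landing. If its headings keep the $m$ possible trajectories apart under every wind pattern, its occupancy entropy is about $\log m$. If some wind pattern carries them all into one basin, the entropy is about $(1-\gamma)\log m$.

Chen et al. (2024) study gradient methods for robust convex MDPs. Kitamura et al. (2025) place such problems in their Composite Robust MDP (CompRMDP) framework. They claim that subgradient descent finds an $\varepsilon$-optimal policy, given a subgradient oracle and a full-support initial distribution. They leave the general implementation of the oracle open.

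Kitamura et al. (2026) refute the dominance property behind that claim. They also prove NP-hardness up to a constant additive error for rectangular kernels with a finite cost set (their Proposition 3.7). That result uses a piecewise-linear objective built from the input formula, so it leaves open the status of a fixed objective such as entropy. It also has no matching approximation algorithm. We therefore ask: *what is the best guarantee that an efficient algorithm can give for (1)?*

### 1.1 Contributions

We show that the factor $1-\gamma$ in Example 1 is the answer for rectangular sets given by their vertices. Table 1 summarizes the results.

**Algorithm (Section 3).** Maximizing a worst-case entropy rate achieves the ratio $1-\gamma$ for state-action entropy. The analysis uses a discounted analogue of the comparison between trajectory and visitation entropy in Tiapkin et al. (2023).

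**Hardness with an easy oracle (Section 4.1).** Beating $1-\gamma$ with a stationary policy is NP-hard, although the adversary's problem in our instances is easy.

**Hardness with memory (Section 4.2).** Under rETH, history dependence does not help, and the adversary's problem is itself hard to approximate. The main step concerns choosing one distribution from each of $m$ lists so that their average has low entropy. We show that it is hard to distinguish optimal entropy at most $\theta\log m$ from at least $(1-\theta)\log m$, for any constant $\theta\in(0,1/2)$.

For point masses, this is minimum-entropy set cover, which the greedy algorithm solves within one nat (Cardinal et al., 2008). Akshay et al. (2026) prove hardness with a constant additive gap for a related low-entropy problem in MDPs.

Table 1: Guarantees for fixed $\gamma$, up to additive $\varepsilon$.

| Task | Polynomial-time guarantee | Optimal assuming |
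|---|---|---|
| State-action entropy, stationary policy | ratio $1-\gamma$ | P ≠ NP (Theorem 2) |
| State-action entropy, history-dependent policy | ratio $1-\gamma$ | rETH (Theorem 3a) |
| State entropy | ratio $1-\gamma$, loss $\gamma\log\lvert\mathcal A\rvert$ | rETH, both constants (Theorem 3) |
| Evaluating state-action entropy of a stationary policy | factor $1/(1-\gamma)$ | rETH (Theorem 4) |

## 2 Preliminaries

**Mathematical notations.** Logarithms are natural and $[n]=\{1,\dots,n\}$. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy.

**Robust Markov Decision Process.** An instance has finite sets $\mathcal S,\mathcal A$, an initial distribution $\mu$, a discount factor $\gamma\in(0,1)$, and an uncertainty set $\mathcal P=\prod_{s,a}\mathcal P_{s,a}$. Each $\mathcal P_{s,a}$ is the convex hull of an explicit list of distributions. All data are rational. The adversary selects one kernel $P\in\mathcal P$, with rows $P_{s,a}$, and keeps it fixed over time.

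For any policy, possibly history-dependent, let $d^\pi_P(s,a)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s,a_t=a)$. The state marginal $\nu$ of $d=d^\pi_P$ satisfies

$$\nu=(1-\gamma)\mu+\gamma\sum_{s,a}d(s,a)P_{s,a}.\tag{2}$$

**Exploration objectives.** For $(S,A)\sim d$ and $\lambda\in\{0,1\}$, let $H_\lambda(d)=H(S)+\lambda H(A\mid S)$. Thus $H_0$ is state entropy and $H_1$ is state-action entropy. Define

$$U_\lambda(\pi)=\min_{P\in\mathcal P}H_\lambda(d^\pi_P),\qquad U^{\rm st}_\lambda=\max_{\pi\text{ stationary}}U_\lambda(\pi),\qquad \overline U_\lambda=\inf_{P\in\mathcal P}\sup_\pi H_\lambda(d^\pi_P).$$

Every policy has $U_\lambda(\pi)\le\overline U_\lambda$. Our algorithm competes with the larger benchmark $\overline U_\lambda$, while our lower bounds hold already for $U^{\rm st}_\lambda$.

**Assumption 1 (rETH).** For some $c>0$, no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $N$ clauses in time $O(2^{cN})$.

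## 3 Approximation by Robust Value Iteration

Define a local reward and a surrogate objective by

$$f(p)=H\big((1-\gamma)\mu+\gamma p\big),\qquad \Phi_\lambda(\pi,P)=\sum_{s,a}d^\pi_P(s,a)f(P_{s,a})+\lambda H(A\mid S).$$

**Lemma 1 (Entropy comparison).** *For every policy $\pi$ and kernel $P$,*

$$\Phi_\lambda(\pi,P)\le H_\lambda(d^\pi_P)\le\frac{\Phi_\lambda(\pi,P)+\gamma(1-\lambda)\log|\mathcal A|}{1-\gamma}.$$

The surrogate is the value of an entropy-regularized robust MDP (cf. Mai & Jaillet, 2021). Its Bellman operator is

$$Q_V(s,a)=\min_{p\in\mathcal P_{s,a}}\{f(p)+\gamma\langle p,V\rangle\},\qquad (\mathcal TV)(s)=\max_{u}\{\langle u,Q_V(s,\cdot)\rangle+\lambda H(u)\},\tag{3}$$

where $u$ ranges over distributions on $\mathcal A$.

**Theorem 1 (Approximation guarantee).** *In time polynomial in the input size, $1/(1-\gamma)$ and $\log(1/\varepsilon)$, value iteration with (3) returns a stationary policy $\hat\pi$ with*

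$$U_1(\hat\pi)\ge(1-\gamma)\overline U_1-\varepsilon\quad(\lambda=1),$$

$$U_0(\hat\pi)\ge(1-\gamma)\Big(\overline U_0-\frac{\gamma}{1-\gamma}\log|\mathcal A|\Big)-\varepsilon\quad(\lambda=0).$$

Appendix B proves both statements.

## 4 Matching Lower Bounds

Throughout this section, fix a rational $\gamma\in(0,1)$, a value $\lambda\in\{0,1\}$ and a constant $B\ge0$.

### 4.1 Stationary Policies

**Theorem 2 (NP-hardness beyond $1-\gamma$).** *Let $\eta\in(0,\gamma]$. Unless P = NP, no polynomial-time algorithm always returns a stationary policy with*

$$U_\lambda(\pi)\ge(1-\gamma+\eta)U^{\rm st}_\lambda-B\log|\mathcal A|.$$

*This holds on instances with a constant number of actions, for which one can compute in polynomial time a list $\mathcal P_0\subset\mathcal P$ containing a worst-case kernel for every policy.*

In the construction, the adversary chooses an axis-parallel line in a grid, and the agent is placed at a random point on it. The adversary can then send that point to a sink shared by the whole line, unless the agent protects the line's direction. A stationary policy sees only the point, so it can protect only a few directions well. These directions serve as labels in a label cover instance. Appendix C gives the proof.

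### 4.2 History-Dependent Policies and Policy Evaluation

An *efficient planner* is a randomized polynomial-time algorithm that outputs a history-dependent policy. The policy is a program that samples an action in time polynomial in the instance size and history length. A planner *achieves* a guarantee if the guarantee holds with probability at least $2/3$ on every instance.

**Theorem 3 (Memory does not help).** *Assume rETH.*

*(a) For $\eta\in(0,\gamma]$, no efficient planner achieves $U_\lambda(\pi)\ge(1-\gamma+\eta)U^{\rm st}_\lambda-B$, even when $|\mathcal A|=2$.*

*(b) For $\rho\in(0,1]$ and $0<\eta\le\gamma/(1-\gamma)$, no efficient planner achieves*

$$U_0(\pi)\ge\rho\Big(U^{\rm st}_0-\Big(\frac\gamma{1-\gamma}-\eta\Big)\log|\mathcal A|\Big)-B.$$

Taking $\eta=\gamma/(1-\gamma)$ in (b) shows that state entropy has no constant-ratio approximation when the number of actions is unrestricted.

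**Theorem 4 (Hardness of evaluation).** *Assume rETH and let $1\le c<1/(1-\gamma)$. No bounded-error polynomial-time algorithm computes a number in $[U_\lambda(\pi),\,cU_\lambda(\pi)+B]$, even when $|\mathcal A|=1$.*

For $\lambda=1$ and stationary $\pi$, the factor $1/(1-\gamma)$ is attainable up to additive $\varepsilon$. Fixing $u=\pi(\cdot\mid s)$ in (3) computes $\min_P\Phi_1(\pi,P)$, and Lemma 1 applies.

Appendix E derives both theorems from the following result, proved in Appendix D.

**Proposition 1 (Entropy gap for mixtures).** *Fix $\theta\in(0,1)$. A randomized $2^{o(N)}$-time algorithm maps a 3-CNF formula $\varphi$ with at most $N$ clauses to nonempty lists $\mathcal Q_1,\dots,\mathcal Q_m$ of distributions on a finite set $\Omega$. The number $m\ge N$ depends only on $N$ and $\theta$. Each listed distribution has support size at most a constant $r=r(\theta)$. With probability $1-o(1)$:*

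1. *If $\varphi$ is satisfiable, some set of at most $m^\theta$ points supports a member of every list.*
2. *If $\varphi$ is unsatisfiable, then $H(m^{-1}\sum_xq_x)\ge(1-\theta)\log m$ for all choices $q_x\in\operatorname{conv}\mathcal Q_x$.*

### 4.3 Relation to CompRMDP

**Bounded penalties.** We have $-H(d)=\max_c\{\langle d,c\rangle-\psi(c)\}$ with $\psi(c)=\log\sum_{s,a}e^{c(s,a)}$. Restricting the entries of $c$ to $[-\beta,0]$ changes this maximum by at most $|\mathcal S||\mathcal A|e^{-\beta}$, as the choice $c=\max\{\log d,-\beta\}$ shows. State entropy is handled by costs that depend only on the state. Our lower bounds therefore apply to CompRMDPs with bounded costs $(1-\gamma)c$ and bounded $\psi$.

**The oracle.** Update (7) of Kitamura et al. (2025) requires a maximizing model at each step. Such a model would reveal the objective value. By Theorem 4, it cannot be found in polynomial time under rETH, even for rectangular sets.

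**Coverage.** Mix $\mu$ with the uniform distribution using weight $\alpha=1/(|\mathcal S||\mathcal A|)$. Each occupancy $d$ becomes $(1-\alpha)d+\alpha d'$ for some $d'$. Hence $U_\lambda(\pi)$ changes by at most $\alpha\log(1/\alpha)+\log2<2$. Since $B$ is arbitrary, all three lower bounds survive this full-support perturbation. The list $\mathcal P_0$ is then worst-case up to an additive constant.

## 5 Conclusion

For rectangular sets given by their vertices, the optimal ratio for robust state-action exploration with stationary policies is $1-\gamma$, unless P = NP. Under rETH, memory does not improve it, and state entropy incurs an unavoidable further loss of $\gamma\log|\mathcal A|$. Our constructions use large uncertainty sets, so better ratios may be possible for small balls around a nominal kernel. We also leave open whether Theorems 3 and 4 follow from an NP-hardness reduction.

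# Supplementary Materials

## A Useful Facts and Lemmas

**Fact 1 (Label cover; Arora et al., 1998; Raz, 1998).** *For every $\delta>0$ there is $R\ge2$ for which the following is NP-hard. Given a bipartite graph with a nonempty relation $C_e\subset[R]^2$ on each edge, distinguish whether some vertex labeling satisfies every edge or every labeling satisfies less than a $\delta$ fraction.*

**Fact 2 (Quasi-linear PCP; Ben-Sasson & Sudan, 2008; Dinur, 2007).** *There are $\delta_0>0$ and a polynomial-time map from 3-CNF formulas with at most $N$ clauses to 3-CNF formulas with $M=N\operatorname{polylog}N$ clauses. It preserves satisfiability. If the input is unsatisfiable, every assignment violates at least $\delta_0M$ output clauses.*

By repeating clauses evenly and halving $\delta_0$, we may assume that $M\ge N$ depends only on $N$.

**Fact 3.** *For distributions $p,q$ and an event $E$, we have $p(E)\log(1/q(E))\le\mathrm{KL}(p\|q)+\log2$.*

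This follows by applying data processing to the indicator of $E$.

**Lemma 2 (Layered instances).** *Suppose the process starts in layer $0$, advances through disjoint layers one step at a time, and is absorbed in layer $h$. Let $X_t$ be the state at time $t$. Put $\omega_t=(1-\gamma)\gamma^t$ for $t<h$ and $\omega_h=\gamma^h$. Then*

$$0\le H_\lambda(d^\pi_P)-\sum_{t=0}^h\omega_tH(X_t)\le\log(h+1)+\log|\mathcal A|.$$

*Proof.* The difference equals $H(\omega)+\lambda H(A\mid S)$. □

## B Proof of Theorem 1

*Proof of Lemma 1.* Draw $(S,A)\sim d=d^\pi_P$ and an independent Bernoulli$(\gamma)$ variable $\xi$. Draw $S'$ from $P_{S,A}$ if $\xi=1$, and from $\mu$ otherwise. By (2), $S'$ has the same law as $S$. Also $H(S'\mid S,A)=\sum d(s,a)f(P_{s,a})$. Therefore

$$H_\lambda(d)-\Phi_\lambda(\pi,P)=I(S';S,A)\ge0.$$

Since $\xi$ is independent of $(S,A)$,

$$I(S';S,A)\le I(S';S,A\mid\xi)\le\gamma H(S,A)\le\gamma\big(H_\lambda(d)+(1-\lambda)\log|\mathcal A|\big).$$

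Rearranging gives the upper bound. □

*Proof of Theorem 1.* The function $f$ is concave, so the minimum in (3) is attained at a listed distribution. The maximum is a log-sum-exp if $\lambda=1$ and an ordinary maximum if $\lambda=0$. The operator $\mathcal T$ is a $\gamma$-contraction, and its fixed point is bounded by $\log(|\mathcal S||\mathcal A|)/(1-\gamma)$.

Let $\delta=\varepsilon/3$. Within the stated time, finite-precision value iteration finds $V$ with $\|\mathcal TV-V\|_\infty\le\delta$, and rational distributions $\hat\pi(\cdot\mid s)$ within $\delta$ of the maxima in (3). Let $\hat P$ attain the minima, and put $v=(1-\gamma)\langle\mu,V\rangle$.

For any $\pi,P$, let $u_s$ be the conditional action law under $d^\pi_P$. Equation (2) gives

$$\Phi_\lambda(\pi,P)-v=\sum_s\nu(s)\Big[\sum_au_s(a)\big(f(P_{s,a})+\gamma\langle P_{s,a},V\rangle\big)+\lambda H(u_s)-V(s)\Big].$$

If $\pi=\hat\pi$, each bracket is at least $-2\delta$, whatever $P$ is. If $P=\hat P$, each bracket is at most $\delta$, whatever $\pi$ is. Lemma 1 now yields

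$$U_\lambda(\hat\pi)\ge v-2\delta,\qquad(1-\gamma)\overline U_\lambda\le v+\delta+\gamma(1-\lambda)\log|\mathcal A|.$$

Combining these inequalities proves the theorem. □

## C Proof of Theorem 2

Let $L=\lceil2/\eta\rceil$, and take an instance of Fact 1 with $\delta=1/L^2$. Let $m\ge2$ be a constant chosen below. Each vertex $v$ receives its own grid $G_v=\{v\}\times[m]^R$. A *line of direction $i$* consists of $m$ points of one grid that agree outside coordinate $i$.

The action set is $[R]^2$. There are five layers, and the process starts at the root.

0. **Root.** For each action, the adversary chooses an edge.
1. **Edge $e=(u,v)$.** A fixed surjection maps the action to a pair $(i,j)\in C_e$. The adversary chooses a line of direction $i$ in $G_u$ or a line of direction $j$ in $G_v$.
2. **Line $\ell$.** The next state is a uniform point of $\ell$.
3. **Point $x$.** An action with first coordinate $i$ *protects* direction $i$. The adversary chooses a sink $z_\ell$, where $\ell$ is any line through $x$ whose direction is not $i$.
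4. **Sink $z_\ell$.** This state is absorbing.

Each choice of the adversary specifies a list of point masses whose convex hull is $\mathcal P_{s,a}$. The instance has polynomial size.

**Completeness.** Suppose a labeling $\sigma$ satisfies every edge. Play $(\sigma(u),\sigma(v))$ at edge $(u,v)$, and protect $\sigma(v)$ throughout $G_v$.

Under any kernel, the direction of the line $X_2$ is protected at all its points. The line indexing $X_4$ therefore meets $X_2$ exactly in $X_3$. So $(X_2,X_4)$ determines $X_3$, and

$$H(X_4\mid X_2)\ge H(X_3\mid X_2)=\log m.$$

Lemma 2 gives

$$U^{\rm st}_\lambda\ge\gamma^3\log m.\tag{4}$$

**Soundness.** Suppose every labeling satisfies less than a $1/L^2$ fraction of the edges. Fix a stationary policy. Let $\Lambda_v$ contain the directions protected with probability at least $1/L$ at a uniform point of $G_v$. Then $|\Lambda_v|\le L$.

Some edge $e=(u,v)$ has $C_e\cap(\Lambda_u\times\Lambda_v)=\emptyset$. Otherwise, independent uniform labels from these lists would satisfy at least a $1/L^2$ fraction in expectation. The adversary sends the root to $e$ under every action.

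Consider an action $a$ at $e$, with pair $(i,j)$. Either $i\notin\Lambda_u$ or $j\notin\Lambda_v$. The lines of one direction partition their grid into equal parts. Hence some available line $\ell_a$ has its own direction protected with probability less than $1/L$ at a uniform point of $\ell_a$. The adversary chooses this line.

Let $\mathcal L=\{\ell_a:a\in\mathcal A\}$, so $|\mathcal L|\le R^2$. At each point and action, the adversary chooses a sink indexed by $\mathcal L$ if one is available, and any available sink otherwise. This defines a single kernel in $\mathcal P$.

The state $X_4$ is indexed by $\mathcal L$ with probability at least $1-1/L$. It takes at most $R^3m$ values in total. Thus $H(X_0)=H(X_1)=0$ and

$$H(X_2)\le2\log R,\qquad H(X_3)\le2\log R+\log m,\qquad H(X_4)\le\log2+3\log R+\frac{\log m}{L}.$$

By Lemma 2,

$$U_\lambda(\pi)\le\gamma^3(1-\gamma+\eta/2)\log m+\log10+5\log R.\tag{5}$$

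**The list of kernels.** Every non-sink state is visited at most once, so $d^\pi_P$ is affine in each uncertain row separately. By concavity of $H_\lambda$, some worst-case kernel uses only listed rows.

Under such a kernel, at most $|\mathcal A|$ edges, $|\mathcal A|^2$ lines and $|\mathcal A|^2m$ points are reachable by any sequence of actions. Only constantly many uncertain rows therefore matter, and each has polynomially many listed choices. Enumerate these choices layer by layer and fill the other rows arbitrarily. This produces $\mathcal P_0$ in polynomial time.

**Deciding label cover.** By (4), on satisfiable instances the assumed algorithm returns a policy of value at least

$$\gamma^3(1-\gamma+\eta)\log m-2B\log R.$$

Choose the constant $m$ so that this exceeds the right side of (5) by at least $1$. Evaluating the returned policy within $1/3$, using $\mathcal P_0$, distinguishes the two cases. □

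## D Proof of Proposition 1

Random blocks of clauses, and the use of common neighbors to force approximate agreement, come from Dinur & Manurangsi (2018). Their soundness theorem concerns one label per block. An entropy bound requires us to allow $K^C$ labels for $K$ blocks, with $C$ an arbitrary constant.

We obtain this by combining conditioning (Raghavendra & Tan, 2012) with dependent random choice (Fox & Sudakov, 2011). The final subsampling follows the idea of randomized graph products (Berman & Schnitger, 1992). Throughout, $N$ is sufficiently large.

### D.1 Blocks and Labels

Apply Fact 2 to obtain $M$ clauses, and set

$$K=M^4,\qquad b=\lceil M^{3/4}\rceil,\qquad D=\lceil6M^{1/4}\log M\rceil.$$

Note that $D^3=o(M)$. For each $y\in[K]$, form a block $T_y$ by drawing $b$ clauses independently and uniformly. We require that

$$\text{the union of any }D\text{ blocks with distinct indices misses fewer than }D\text{ clauses.}\tag{6}$$

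By a union bound, (6) fails with probability at most $K^DM^D(1-D/M)^{bD}\le M^{-D}$.

A *label of color $y$* is a pair $(y,\alpha)$, where $\alpha$ assigns the variables of $T_y$ and satisfies its clauses. Let $\Omega$ be the set of labels, so $|\Omega|\le K8^b$.

Two labels are *adjacent* if they agree on all shared variables. In particular, each label is adjacent to itself. Two labels are *close* if their colors differ and their common neighbors have at least $D$ distinct colors.

**Lemma 3.** *If $\varphi$ is unsatisfiable and (6) holds, no $D$ labels are pairwise close.*

*Proof.* A variable on which two labels disagree cannot occur in the block of a common neighbor. For a close pair, (6) therefore implies that fewer than $D$ clauses contain any such variable.

Given $D$ pairwise close labels, assign each variable according to any of these labels that contains it, and arbitrarily if none does. A clause is satisfied if it lies in one of their blocks and contains no variable on which two of them disagree. At most $D+D\binom D2\le D^3<\delta_0M$ clauses fail this condition. This contradicts Fact 2. □

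### D.2 Small Label Sets Realize Few Color Tuples

Set $C=\lceil2/\theta\rceil$ and $n=32(32C^2+1)$. A set $\Lambda\subset\Omega$ *realizes* $(y_1,\dots,y_n)$ if it contains pairwise adjacent labels with these colors, allowing repetitions.

**Lemma 4.** *If $\varphi$ is unsatisfiable and (6) holds, every $\Lambda$ with $|\Lambda|\le K^C$ realizes fewer than $K^{n-1}$ tuples.*

*Proof.* Suppose otherwise. Choose a realized tuple uniformly, take labels realizing it, and permute the positions uniformly. The resulting labels $W_1,\dots,W_n$ are exchangeable and pairwise adjacent. The set of realized tuples is invariant under permutations. Hence the color tuple $Y$ is uniform on it, and $H(Y)\ge(n-1)\log K$.

**Step 1: Conditioning.** Let $e_i=H(W_{i+1}\mid W_{\le i})$. We have $e_0\le C\log K$, and exchangeability gives

$$e_i-e_{i+1}=I(W_{i+1};W_{i+2}\mid W_{\le i}).$$

For some $i<32C$, this difference is at most $(\log K)/32$. For the same $i$,

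$$(n-1)\log K\le H(Y)\le32C^2\log K+nH(Y_{i+1}\mid W_{\le i}),$$

so $\log K-H(Y_{i+1}\mid W_{\le i})\le(\log K)/32$.

Both quantities are averages of nonnegative terms. Fix a value of $W_{\le i}$ for which their sum is at most $(\log K)/16$. Let $p$ be the conditional law of $(W_{i+1},W_{i+2})$, let $\kappa$ be its common marginal, and let $\kappa_{\rm col}$ be the law of the color under $\kappa$. Then

$$\mathrm{KL}(p\|\kappa\otimes\kappa)\le\frac{\log K}{16},\qquad\mathrm{KL}(\kappa_{\rm col}\|\mathrm{Unif}[K])\le\frac{\log K}{16}.$$

**Step 2: Many adjacent pairs.** Call a color *heavy* if its mass exceeds $K^{-1/2}$. Heavy colors have uniform measure at most $K^{-1/2}$. By Fact 3, their total mass is at most $1/8+2\log2/\log K\le1/4$.

Let $E$ be the set of ordered adjacent pairs in which neither color is heavy. Since $p$ is supported on adjacent pairs, $p(E)\ge1/2$. Fact 3 then gives

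$$(\kappa\otimes\kappa)(E)\ge K^{-1/8}/4.$$

**Step 3: Finding close labels.** Draw $z\sim\kappa$, and let $\mathcal N_z=\{a:(a,z)\in E\}$. Jensen's inequality gives

$$\mathbb E\big[\kappa(\mathcal N_z)^2\big]\ge K^{-1/4}/16.$$

Draw $a,a'\sim\kappa$ independently of $z$ and of each other. They share a non-heavy color with probability at most $K^{-1/2}$. If their colors differ and they are not close, their common neighbors of non-heavy color have mass at most $(D-1)K^{-1/2}$. Hence

$$\Pr(a,a'\in\mathcal N_z\text{ and }a,a'\text{ are not close})\le DK^{-1/2}.$$

Comparing the last two bounds, some $z$ with $\kappa(\mathcal N_z)>0$ has the following property. Two independent samples from $\kappa$ conditioned on $\mathcal N_z$ fail to be close with probability at most $16DK^{-1/4}=16D/M$.

Among $D$ such samples, the expected number of pairs that are not close is at most $8D^3/M<1$. So $D$ pairwise close labels exist, contradicting Lemma 3. □

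### D.3 Putting Everything Together

Set $\zeta=\theta/4$, $r=\lceil n/\zeta\rceil$ and $m=K^{C+1}$. For each $x\in[m]$, draw an independent uniform tuple $(y_1,\dots,y_r)\in[K]^r$.

Consider each assignment $\alpha$ to the variables of $T_{y_1}\cup\dots\cup T_{y_r}$ that satisfies these clauses. Put in $\mathcal Q_x$ the law of the label $(y_j,\alpha|_{T_{y_j}})$ for uniform $j\in[r]$. The construction takes time $2^{O(M^{3/4})}=2^{o(N)}$.

If any list is empty, then $\varphi$ is unsatisfiable. In that case, output instead $m$ singleton lists of distinct point masses, which meet the requirements.

**Satisfiable case.** The restrictions of one satisfying assignment form a set of $K\le m^\theta$ labels. This set supports a member of every list.

**Unsatisfiable case.** Condition on blocks satisfying (6), and fix $\Lambda$ with $|\Lambda|\le K^C$. Say that $\Lambda$ *captures* $x$ if some $q\in\mathcal Q_x$ has $q(\Lambda)\ge\zeta$. In that event, $\Lambda$ realizes the colors at some $n$ of the $r$ positions. By Lemma 4, this has probability at most $2^r/K\le\zeta/2$.

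By Hoeffding's inequality, $\Lambda$ captures more than $\zeta m$ indices with probability at most $e^{-\zeta^2m/2}$. The number of sets $\Lambda$ is at most

$$(|\Omega|+1)^{K^C}=\exp\big(O(K^CM^{3/4})\big)=e^{o(m)}.$$

Thus, with probability $1-o(1)$, every such set captures at most $\zeta m$ indices.

On this event, every average $\bar q=m^{-1}\sum_xq_x$ with $q_x\in\operatorname{conv}\mathcal Q_x$ satisfies $\bar q(\Lambda)\le2\zeta$ whenever $|\Lambda|\le K^C$. Apply this to $\Lambda=\{z:\bar q(z)\ge K^{-C}\}$ to get

$$H(\bar q)\ge(1-2\zeta)C\log K=\Big(1-\frac\theta2\Big)\frac{C}{C+1}\log m\ge(1-\theta)\log m.\qquad\square$$

## E Proofs of Theorems 3 and 4

### E.1 Proof of Theorem 4

Choose $\theta>0$ with $c(1-\gamma+\theta)<1-\theta$, and apply Proposition 1. Use one action and start uniformly in $[m]$. State $x$ has uncertainty set $\operatorname{conv}\mathcal Q_x$, and the states of $\Omega$ are absorbing.

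By Lemma 2, the value is at most $(1-\gamma+\theta)\log m+\log2$ if $\varphi$ is satisfiable. Otherwise it is at least $(1-\theta)\log m$. For large $N$, the assumed approximation separates these cases in time $2^{o(N)}$, contradicting rETH. □

### E.2 A Selection Lemma

A planner need not report the value of its policy, and Theorem 4 prevents us from computing it. We instead use a pruning argument of the kind used for membership-comparable sets (Beigel et al., 1995; Ogihara, 1995).

**Lemma 5.** *Fix $k\ge2$. Suppose a randomized $2^{o(N)}$-time algorithm receives $k$ formulas in 3-CNF, each with at most $N$ clauses, and outputs an index. Suppose that, whenever exactly one formula is unsatisfiable and $N$ is large, it outputs that index with probability at least $2/k$. Then rETH is false.*

*Proof.* Given $\varphi$ with $N_0$ clauses, maintain a set of assignment prefixes of equal length, starting from the empty prefix. The invariant is that, if $\varphi$ is satisfiable, some retained prefix extends to a satisfying assignment.

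In each round, extend every prefix by one bit in both ways. While at least $k$ prefixes remain, take $k$ of them. Let $\varphi_i$ express that $\varphi$ has a satisfying assignment extending one of these $k$ prefixes other than the $i$th. This needs $O(kN_0)$ clauses. Run the algorithm $O(\log N_0)$ times on $(\varphi_1,\dots,\varphi_k)$, and delete a prefix whose index occurs least often.

A deletion can break the invariant only if exactly one of these $k$ prefixes, say the $i$th, extends to a satisfying assignment. Then $\varphi_i$ is the only unsatisfiable formula. With probability $1-O(N_0^{-2})$, its empirical frequency exceeds $1/k$, so it is retained.

There are $O(kN_0)$ deletions. At the end, check the remaining complete assignments. This decides satisfiability with bounded error in time $2^{o(N_0)}$. □

### E.3 Proof of Theorem 3

Set $w_0=\eta$ for part (a), and $w_0=\rho\eta(1-\gamma)/(2\gamma)$ for part (b). Let $\theta=w_0/5$, and let $k\ge8/w_0$ be a power of two.

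Given $k$ formulas, apply Proposition 1 to each. This gives lists $\mathcal Q^i_x$ on disjoint sets $\Omega^i$, with a common $m$. Suppose only formula $i^*$ is unsatisfiable and all $k$ constructions succeed.

For each part, we build an MDP of size $2^{o(N)}$ in which the policy first selects an index, before any uncertain transition. Let $w$ be the probability that it selects $i^*$. We will show that the stated guarantee forces

$$w\ge w_0-2\theta-o(1)\ge w_0/2.\tag{7}$$

Running the planner and sampling the selection then outputs $i^*$ with probability at least $(2/3-o(1))w_0/2\ge2/k$. Lemma 5 completes the proof.

For all upper bounds below, the adversary uses one fixed member of each list. For $i\ne i^*$, these members are supported on a common set of at most $m^\theta$ points. For $i^*$, their supports contain at most $mr$ points in total.

**Part (a).** The two actions navigate a deterministic binary tree with $k$ leaves. Leaf $i$ leads to a uniform state $(i,x)$ with $x\in[m]$, reached at time $\tau=1+\log_2k$. At $(i,x)$, both actions have uncertainty set $\operatorname{conv}\mathcal Q^i_x$. The states of $\Omega^i$ are absorbing.

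A deterministic stationary policy heading to leaf $i^*$ shows that

$$U^{\rm st}_\lambda\ge\gamma^\tau(1-\theta)\log m.$$

For an arbitrary policy, conditioning on the selected index gives $H(X_\tau)\le\log m+O(1)$ and $H(X_{\tau+1})\le(w+\theta)\log m+O(1)$. Earlier layers have constant size. By Lemma 2,

$$U_\lambda(\pi)\le\gamma^\tau(1-\gamma+w+\theta)\log m+O(1).$$

The guarantee in (a) therefore implies $1-\gamma+w+\theta\ge(1-\gamma+\eta)(1-\theta)-o(1)$, which gives (7).

**Part (b).** Choose a constant $h\ge1$ with

$$g:=\sum_{t=1}^h\gamma^t\ge\frac\gamma{1-\gamma}-\frac\eta2.$$

Let $\mathcal A=[k]\times[m]$. The states are a root and the sequences $(i,z_1,\dots,z_t)$ with $1\le t\le h$ and $z_j\in\Omega^i$.

At the root, action $(i,x)$ leads to $(i,z)$, where the adversary chooses the law of $z$ from $\operatorname{conv}\mathcal Q^i_x$. At $(i,z_1,\dots,z_t)$ with $t<h$, action $(i',x)$ appends a label whose law is chosen from $\operatorname{conv}\mathcal Q^i_x$, regardless of $i'$. Layer $h$ is absorbing. The layer weights satisfy $\sum_t t\omega_t=g$.

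Consider the stationary policy that always plays $(i^*,x)$ with $x$ uniform. Under any kernel, each appended label has conditional entropy at least $(1-\theta)\log m$ given the current state. The chain rule and Lemma 2 give

$$U^{\rm st}_0\ge(1-\theta)g\log m.$$

For an arbitrary policy, the support bounds give $H(X_t)\le t(w+\theta)\log m+O(1)$. Hence

$$U_0(\pi)\le g(w+\theta)\log m+O(1).$$

Since $\log|\mathcal A|=\log m+O(1)$, the guarantee in (b) implies

$$g(w+\theta)\ge\rho(\eta/2-\theta g)-o(1).$$

Dividing by $g\le\gamma/(1-\gamma)$ and using $\rho\le1$ gives (7). □
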